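\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xs}{x_{\star}}

\begin{document}
\begin{frontmatter}

\title{Global convergence of a greedy randomized sampling nonlinear Kaczmarz method for Gaussian polynomial systems with random offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy sampling nonlinear Kaczmarz methods are usually analyzed under a componentwise cone condition that makes the zero set of every equation affine. We study systems $\phi(A_ix+b_i)=y_i$ in $n$ unknowns, where $\phi$ is any fixed polynomial of degree at least two and the matrices $A_i$ are Gaussian. The offsets $b_i$ have density proportional to $\exp(-|b|^\alpha/\alpha)$ with $1\le\alpha<2$, and the root has bounded norm. Gaussian offsets are allowed if the root has small norm. We prove that, with high probability over a system of $n\,\mathrm{polylog}\,n$ equations, the maximum residual rule with a large constant sample size converges linearly from every initial point. The full step can be used if $\nabla\phi$ is bounded away from zero, and otherwise any fixed damping suffices. With a smaller sample size, the same system can trap every selection rule for nearly exponential time. We then consider full steps, fresh equations in each iteration, and univariate $\phi$ with real critical points, all nondegenerate. Here we determine the exact power of $n$ that the sample size must exceed for fast global convergence. It is $n^{1/4}$ for quadratics with Gaussian offsets and a root of small norm. In the same setting, uniform sampling and the maximum distance rule with any polynomial sample size need superpolynomially many iterations.
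\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $f_1,\dots,f_m:\R^n\to\R$ be smooth functions with a common zero $\xs$. The nonlinear Kaczmarz method \cite{WLBG,YLG} looks for $\xs$ by linearizing one equation at a time:
\begin{equation}\label{step}
x_{k+1}=x_k-\frac{f_{i_k}(x_k)}{\|\nabla f_{i_k}(x_k)\|_2^2+\lambda n}\,\nabla f_{i_k}(x_k).
\end{equation}
The usual method has $\lambda=0$. We also allow a fixed Levenberg--Marquardt damping $\lambda>0$.

For linear systems, a random choice of $i_k$ gives linear convergence from every initial point \cite{SV}. Taking the largest of $\beta$ sampled residuals \cite{DHN} improves the rate, by a factor of order $\log\beta$ for Gaussian rows \cite{HM}. Zhang, Li and Tang \cite{ZLT} carried this idea over to nonlinear systems; see also \cite{ZBLW}. Their MR-SNK method selects the maximum residual in the sample, and their MD-SNK method selects the maximum distance to the linearized equation. Their bounds favor the second rule, and they leave the choice of $\beta$ open.

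That analysis assumes a componentwise tangential cone condition, under which each equation defines a hyperplane (Remark~\ref{rem:flat}). Related and later analyses use cone conditions or forms of convexity \cite{YLG,GLW,DWZ,BLXL}. Outside these classes, the most studied case is phase retrieval in the form $|a_i^Tx|=y_i$, where the step is an exact projection \cite{JG,TV1,TV2}. It is thus natural to ask whether \eqref{step} converges globally on a broad class of strongly nonlinear systems, and whether the greedy rule affects more than the rate.

We answer both questions for the systems
\begin{equation}\label{model}
f_i(x)=\phi(A_ix+b_i)-y_i=0,\qquad y_i=\phi(A_i\xs+b_i),\qquad i=1,\dots,m.
\end{equation}
Here $\phi:\R^r\to\R$ is an arbitrary polynomial of degree $d\ge2$. The matrices $A_i\in\R^{r\times n}$ have standard Gaussian entries, the offsets $b_i\in\R^r$ have density proportional to $\exp(-|b|^\alpha/\alpha)$ with $\alpha\in[1,2]$, and all of these are independent. The root is deterministic with $\|\xs\|_2\le R$. The quantities $\phi,r,\lambda,\alpha,R$ are fixed as $n$ grows. In Theorems~\ref{thm:global} and~\ref{thm:threshold}, $R$ is arbitrary if $\alpha<2$ and must be small if $\alpha=2$. Our results are as follows.
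\begin{itemize}
\item[(1)] Suppose $\lambda>0$ or $\inf|\nabla\phi|>0$. If $\beta$ is a large constant and $m=n\,\mathrm{polylog}\,n$, then with high probability MR-SNK converges from every initial point, with mean square factor $1-\log\beta/(50d^3n)$ (Theorem~\ref{thm:global}).
\item[(2)] The sample size is essential. For $\phi(t)=t^2$, $\lambda>0$ and any given $\beta$, a root of large enough norm produces a region that traps every selection rule for $\exp(n/\mathrm{polylog}\,n)$ iterations on such systems (Theorem~\ref{thm:trap}). For $\alpha<2$, a larger constant $\beta$ removes the trap by (1).
\item[(3)] Let $\lambda=0$ and $r=1$, let $\phi$ have real critical points, all nondegenerate, and draw fresh equations in each iteration. There is an exponent $\gamma_\star$, depending only on $d$ and $\alpha$, with the following property. MR-SNK with $\beta=n^\gamma$ converges linearly from every point if $\gamma>\gamma_\star$, and needs $\exp(n^c)$ iterations from all distant points if $\gamma<\gamma_\star$ (Theorem~\ref{thm:threshold}). For $\alpha=2$,
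\[
\gamma_\star=\frac{1}{2\left((2^d-1)^{2/d}-1\right)}.
\]
\item[(4)] In the setting of (3), uniform sampling, residual-weighted sampling and MD-SNK with any polynomial $\beta$ need $\exp(c\sqrt n/\log n)$ iterations to halve an error of constant size (Theorem~\ref{thm:others}).
\end{itemize}

The main observation is that a polynomial residual close to its largest possible value automatically satisfies a one-sided cone inequality. The maximum residual rule selects such residuals, so the inequality does not have to be assumed.

Three earlier ideas are related to ours. Kawaguchi and Lu \cite{KL} showed that selecting large losses changes the objective of stochastic gradient descent. Chen and Meka \cite{CM} used samples with large labels in a specialized algorithm for learning polynomials. Cai et al.\ \cite{CCMW} showed that the sample size controls rare destructive steps in the quantile Kaczmarz method for corrupted linear systems.

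Section~\ref{sec:pre} collects notation and known tools. Section~\ref{sec:rule} describes the equations selected by the maximum residual rule, and Section~\ref{sec:conv} proves (1) and (2). Section~\ref{sec:crit} introduces the critical exponent, and Section~\ref{sec:conv2} proves (3) and (4). Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of $\R^r$ and $[m]=\{1,\dots,m\}$. For $x\ne\xs$, put $\rho=\|x-\xs\|_2$, $u=(x-\xs)/\rho$, and
\[
s_i=A_i\xs+b_i,\quad z_i=A_iu,\quad v_i=\rho z_i,\quad t_i=s_i+v_i,\quad g_i=\nabla\phi(t_i).
\]
Then $f_i(x)=\phi(t_i)-\phi(s_i)$ and $\nabla f_i(x)=A_i^Tg_i$. When discussing one equation we drop the index and write $f$ for $f_i(x)$. The error after one step from $x$ is $\rho_+$, and $\rho_k=\|x_k-\xs\|_2$. We also set $L=\log\beta$ and
\[
I=I(s,z)=\frac{|s|^\alpha}{\alpha}+\frac{|z|^2}{2},\qquad W=1+|z|^2(1+|s|)^{2d-2}.
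\]
Since $|s|\le1+I$, we have $W\le C(1+I)^{2d}$. Unless stated otherwise, the positive constants $C,c$ may depend on $\phi,\lambda,\alpha,R$ and on a parameter $\varepsilon$ introduced below, but not on $n,m,\beta,x$.

Let $P_l$ be the homogeneous part of $\phi$ of degree $l$, and let $\|P_l\|=\max_{|e|=1}|P_l(e)|$. Multiplying $\phi$ by a nonzero constant and $\lambda$ by its square does not change \eqref{step}. We therefore assume that $\|P_d\|=P_d(e_\star)=1$ for some unit vector $e_\star$. Fix $M\ge1$ such that
\begin{equation}\label{M}
\|P_l\|\le\binom dl M^{d-l}\quad(1\le l\le d),\qquad \tfrac34M^{d-1}\ge\sqrt\lambda .
\end{equation}

\subsection{Previous results}

Algorithm~\ref{alg} recalls the methods of \cite{ZLT}, which correspond to $\lambda=0$. For $\beta=1$ both reduce to the uniformly randomized (NURK) method of \cite{WLBG}. The NRK method of \cite{WLBG} draws $i_k$ with probability proportional to $|f_i(x_k)|^2$.

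\begin{algorithm}
\caption{The (MR/MD)-SNK method}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0\in\R^n$, sample size $\beta$, damping $\lambda\ge0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw a uniformly random set $\tau_k\subseteq[m]$ with $\beta$ elements.
\STATE Let $i_k\in\tau_k$ maximize $|f_i(x_k)|$ (MR rule) or $|f_i(x_k)|/\|\nabla f_i(x_k)\|_2$ (MD rule).
\STATE Compute $x_{k+1}$ from \eqref{step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:flat}
The cone condition used in \cite{WLBG,ZLT} is
\[
|f_i(x)-f_i(x')-\nabla f_i(x)^T(x-x')|\le\eta|f_i(x)-f_i(x')|,\qquad \eta<\tfrac12 .
\]
Taking $x=\xs$ shows that $f_i(x')=0$ if and only if $\nabla f_i(\xs)^T(x'-\xs)=0$. This is the scalar case of an observation in \cite{HNS}. The condition thus fails on $\R^n$ for \eqref{model} already when $\phi(t)=t^2$.
\end{remark}

We need three standard tools.

\begin{lemma}[Banach \cite{Ban}]\label{lem:banach}
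Let $P$ be a homogeneous polynomial of degree $l$ on a Euclidean space, with symmetric multilinear form $\widehat P$. Then $|\widehat P(w_1,\dots,w_l)|\le\|P\|\,|w_1|\cdots|w_l|$.
\end{lemma}

Call a family of sets of pairs $(A,b)$ \emph{admissible} if it is given by a fixed Boolean combination of $O(1)$ inequalities, each polynomial of degree $O(1)$ in $O(n)$ real parameters. The coefficients may be any measurable functions of $(A,b)$. Let $\Prob_m(S)$ be the fraction of $i\in[m]$ with $(A_i,b_i)\in S$.

\begin{lemma}\label{lem:unif}
Fix $O(1)$ admissible families, and let $n\le m\le\exp(\sqrt n)$ with $n$ large. With probability at least $1-1/m$, the following statements hold.
\begin{itemize}
\item[(a)] For all $i$, the eigenvalues of $A_iA_i^T$ lie in $[n/2,2n]$, and $|s_i|+|b_i|\le C\log m$.
\item[(b)] $\sum_{i\in J}|A_iu|^2\le C(n+|J|\log m)$ for all $J\subseteq[m]$ and all unit vectors $u$.
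\item[(c)] With $\delta_m=Cn\log m/m$, every set $S$ in the families satisfies $\Prob_m(S)\le2\Prob(S)+\delta_m$ and $\Prob(S)\le2\Prob_m(S)+\delta_m$.
\end{itemize}
\end{lemma}

\begin{proof}
The singular values of a $p\times q$ standard Gaussian matrix with $p\le q$ lie within $\sqrt p+y$ of $\sqrt q$, except with probability $2\exp(-y^2/2)$ \cite{DS}. Union bounds and the exponential tails of $b_i$ give (a) and (b). An admissible family has VC dimension $O(n)$ by \cite[Theorem 2.2]{GJ}. Sauer's lemma and the relative deviation inequalities \cite[Theorem 5.1]{BBL} give, except with probability $m^{-2}$,
\[
|\Prob_m(S)-\Prob(S)|\le C\sqrt{\max\{\Prob(S),\Prob_m(S)\}\,n\log m/m}\quad\text{for all }S.
\]
This implies (c).
\end{proof}

The last tool is a version at infinity of the Bochnak--\L ojasiewicz inequality.

\begin{lemma}\label{lem:loj}
We have $|\phi(t)|\le C(1+|t||\nabla\phi(t)|)$ for all $t\in\R^r$.
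\end{lemma}

\begin{proof}
Otherwise, for each $y\ge1$ there is a point $t(y)$ at which $\phi^2\ge y(1+|t|^2|\nabla\phi|^2)$. We may choose $t(y)$ semialgebraic, so that it is a convergent Puiseux series for large $y$ \cite{BCR}. Then $|t'(y)|\le C|t(y)|/y$, and $|\phi(t(y))|\sim cy^a$ with $a\ge1/2$. Differentiation gives, for large $y$,
\[
\frac{|\phi|}{4y}\le|\nabla\phi||t'|\le\frac{C|\nabla\phi||t|}{y}\le\frac{C|\phi|}{y^{3/2}},
\]
a contradiction.
\end{proof}

\section{The maximum residual rule for polynomial systems}\label{sec:rule}

We first give a deterministic criterion for an equation to produce a contracting step. We then estimate how likely an equation is to meet it.

\subsection{A cone inequality for nearly extremal residuals}

For $s,v\in\R^r$, define
\begin{equation}\label{F}
F(s,v)=(|s|+M+|v|)^d-(|s|+M)^d=\sum_{j=1}^dB_j,\qquad B_j=\binom dj(|s|+M)^{d-j}|v|^j.
\end{equation}

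\begin{lemma}\label{lem:cone}
Let $v\ne0$, $f=\phi(s+v)-\phi(s)$, $g=\nabla\phi(s+v)$ and $F=F(s,v)$. Then $|f|\le F$. If $|f|\ge(1-\frac1{4d})F$, then $g\neq0$ and
\begin{equation}\label{cone}
f\,g^Tv\ge\tfrac34f^2,\qquad |g|^2\ge\lambda,\qquad f^2\ge\frac{3|g|^2|v|^2}{4d^2}.
\end{equation}
\end{lemma}

\begin{proof}
For real $y$, expand $\phi(s+yv)-\phi(s)=\sum_{j=1}^dT_jy^j$. Then $f=\sum_jT_j$ and $g^Tv=\sum_jjT_j$. Lemma~\ref{lem:banach} and \eqref{M} give
\[
|T_j|\le\sum_{l=j}^d\binom lj\binom dlM^{d-l}|s|^{l-j}|v|^j=B_j ,
\]
so $|f|\le F$. The case $j=1$ of this bound, applied at the point $s+v$, gives $|g|\le d(|s|+M+|v|)^{d-1}$. Since $F\ge|v|(|s|+M+|v|)^{d-1}$, we obtain $|g||v|\le dF$.

Now let $|f|\ge(1-\frac1{4d})F$ and $\varsigma=\operatorname{sign}f$. The numbers $B_j-\varsigma T_j$ are nonnegative and sum to $F-|f|$. Hence
\[
\varsigma g^Tv=\sum_jjB_j-\sum_jj(B_j-\varsigma T_j)\ge F-d(F-|f|)\ge\tfrac34F .
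\]
This proves the first inequality in \eqref{cone}. It also gives $|g|\ge3F/(4|v|)\ge\frac34M^{d-1}$, which proves the second. The third follows from $|f|\ge\frac78F\ge\frac7{8d}|g||v|$.
\end{proof}

\subsection{The selected equations}

Fix a parameter $\varepsilon$ and assume that
\begin{equation}\label{eps}
0<\varepsilon\le\frac1{40d^2},\qquad\text{and}\quad R\le\varepsilon/2\ \text{ if }\alpha=2 .
\end{equation}
Put $L_-=(1-6\varepsilon)L$, $L_+=(1+3\varepsilon)L$, and
\[
\Lambda(\ell)=\max\{F(s,\rho z):I(s,z)\le\ell\}.
\]

\begin{definition}
Let $\beta\ge2$ and $x\ne\xs$. An equation is \emph{large} at $x$ if $|f|\ge(1-\varepsilon)\Lambda(L_-)$. It is \emph{tame} if $I(s,z)\le L_+$, and \emph{good} if it is both large and tame.
\end{definition}

\begin{lemma}\label{lem:good}
A good equation satisfies \eqref{cone} and $|z|^2\ge L/(5d)$.
\end{lemma}

\begin{proof}
For $\theta\ge1$ we have $I(s/\theta,z/\theta)\le I(s,z)/\theta$ and $F(s/\theta,v/\theta)\ge\theta^{-d}F(s,v)$. Thus $\Lambda(\theta\ell)\le\theta^d\Lambda(\ell)$, and a large equation satisfies
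\[
|f|\ge(1-\varepsilon)(1-9\varepsilon)^d\Lambda(L_+)\ge\Big(1-\frac1{4d}\Big)\Lambda(L_+).
\]
For a tame equation $F(s,v)\le\Lambda(L_+)$, so Lemma~\ref{lem:cone} applies.

For the second claim we may assume $|z|^2<2L_+/d$. Take $\tilde s=(1-1/d)^{1/\alpha}s$ and any $\tilde z$ with $|\tilde z|^2=2L_+/d$. Then $I(\tilde s,\tilde z)\le L_+$. Comparing the terms of \eqref{F} and using $(1-1/d)^{d-1}\ge1/\mathrm e$, we get
\[
\Lambda(L_+)\ge F(\tilde s,\rho\tilde z)\ge\frac{|\tilde z|}{\mathrm e|z|}F(s,v)\ge\frac{7|\tilde z|}{8\mathrm e|z|}\Lambda(L_+).
\]
The claim follows because $2(7/(8\mathrm e))^2>1/5$.
\end{proof}

\begin{lemma}\label{lem:prob}
Assume \eqref{eps}. For every $x\ne\xs$, the density $p$ of $(s,z)$ satisfies
\begin{equation}\label{dens}
c\exp(-(1+\varepsilon)I)\le p(s,z)\le C\exp(-(1-\varepsilon)I).
\end{equation}
Moreover, for all $\ell\ge0$,
\begin{equation}\label{tail}
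\E[W;I>\ell]\le C\exp(-(1-2\varepsilon)\ell),\qquad \E[W;I>L_+]\le C\beta^{-1-\varepsilon/2}.
\end{equation}
If $\beta$ exceeds a constant, then an equation is large with probability at least $4\beta^{\varepsilon-1}$.
\end{lemma}

\begin{proof}
Write $A\xs=\mu_1z+\mu_2z'$, where $z'$ is a standard Gaussian vector independent of $z$ and $\mu_1^2+\mu_2^2\le R^2$. Up to a normalizing constant,
\begin{equation}\label{pform}
p(s,z)=\exp(-|z|^2/2)\,\E_{z'}\exp(-|s-y|^\alpha/\alpha),\qquad y=\mu_1z+\mu_2z'.
\end{equation}
We have $\big||s-y|^\alpha-|s|^\alpha\big|\le\varepsilon|s|^\alpha+C_\varepsilon|y|^\alpha$, with $C_\varepsilon=1+1/\varepsilon$ when $\alpha=2$. Since $|y|^2\le R^2(|z|^2+|z'|^2)$, assumption \eqref{eps} gives
\[
C_\varepsilon|y|^\alpha/\alpha\le\varepsilon(|z|^2+|z'|^2)/2+C.
\]
This proves \eqref{dens}. It follows that
\begin{equation}\label{Wp}
Wp\le C\exp(-(1-2\varepsilon)I)\exp(-\varepsilon I/2).
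\end{equation}
Integration gives \eqref{tail}, because $(1-2\varepsilon)(1+3\varepsilon)\ge1+\varepsilon/2$.

For the last claim, let $(s^\circ,z^\circ)$ attain $\Lambda(L_-)$. Define $\bar s,\bar z>0$ by
\[
\bar s^\alpha/\alpha=|s^\circ|^\alpha/\alpha+\varepsilon L,\qquad \bar z^2/2=|z^\circ|^2/2+\varepsilon L .
\]
Consider the set where $|s-\bar se_\star|\le1$ and $|z-\bar ze_\star|\le1$. As $L\to\infty$, both $\bar s$ and $\bar z$ tend to infinity uniformly in $\rho$. Since $P_d(e_\star)=1$, the coefficients $T_j$ from the proof of Lemma~\ref{lem:cone} satisfy, on this set,
\[
T_j=(1+o(1))\binom dj(\bar s+M)^{d-j}(\rho\bar z)^j .
\]
The error is uniform in $\rho$, because the factor $\rho^j$ cancels from both sides. For large $L$ we therefore have
\[
f\ge(1-\varepsilon)F(\bar se_\star,\rho\bar ze_\star)\ge(1-\varepsilon)\Lambda(L_-).
\]
On the same set, $I\le(1-4\varepsilon+o(1))L\le(1-3\varepsilon)L$. By \eqref{dens}, its probability is at least $c\beta^{2\varepsilon-1}$, which exceeds $4\beta^{\varepsilon-1}$ for large $\beta$.
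\end{proof}

A sample of size $\beta$ is thus likely to contain a large equation and to consist of tame ones. On this event the MR rule selects a good equation, whatever the distance from $x$ to the root.

\section{Convergence analysis}\label{sec:conv}

We begin with the effect of a single step.

\begin{lemma}\label{lem:step}
A step with a good equation does not increase the error. If the eigenvalues of $AA^T$ lie in $[n/2,2n]$, such a step satisfies
\begin{equation}\label{gain}
\rho_+^2\le\Big(1-\frac{L}{40d^3n}\Big)\rho^2 .
\end{equation}
If $\inf_t|\nabla\phi(t)|^2+\lambda>0$, then every equation with these eigenvalue bounds, good or not, satisfies
\begin{equation}\label{loss}
\rho_+^2\le(1+CW/n)\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\|A^Tg\|_2^2+\lambda n$. By \eqref{step},
\begin{equation}\label{one}
\rho_+^2-\rho^2\le\frac{f^2-2f\,g^Tv}{N}\le\frac{2f^2+|g|^2|v|^2}{N}.
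\end{equation}
For a good equation, Lemma~\ref{lem:good} gives
\[
f^2-2f\,g^Tv\le-\frac{f^2}2\le-\frac{3|g|^2\rho^2L}{40d^3}.
\]
The eigenvalue bound and $|g|^2\ge\lambda$ give $N\le3n|g|^2$, and \eqref{gain} follows.

For \eqref{loss}, note that $N\ge\frac n2(|g|^2+\lambda)$ and $|g|^2+\lambda\ge c$. By \eqref{one}, it suffices to show that
\[
|f|\le C|v|\big(|g|+(1+|s|)^{d-1}\big).
\]
If $|v|\le1+|s|$, this follows from $|f|\le F(s,v)$. Otherwise $|t|\le2|v|$, and Lemma~\ref{lem:loj} gives $|f|\le|\phi(t)|+|\phi(s)|\le C|v||g|+C(1+|s|)^d$, which also implies it.
\end{proof}

\begin{theorem}\label{thm:global}
Let $\phi:\R^r\to\R$ be a polynomial of degree $d\ge2$, and let $\lambda\ge0$ satisfy $\inf_t|\nabla\phi(t)|^2+\lambda>0$. Assume $\|\xs\|_2\le R$, where $R$ is arbitrary if $1\le\alpha<2$ and $R\le1/(80d^2)$ if $\alpha=2$. There are $\beta_0$ and $n_0$, depending only on $\phi,\lambda,\alpha,R$, such that the following holds whenever
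\[
n\ge n_0,\qquad\beta\ge\beta_0,\qquad\beta n(\log m)^{2d+3}\le m\le\exp(\sqrt n).
\]
With probability at least $1-1/m$ over the system \eqref{model}, the MR-SNK iterates satisfy
\begin{equation}\label{rate}
\E\|x_k-\xs\|_2^2\le\Big(1-\frac{\log\beta}{50d^3n}\Big)^k\|x_0-\xs\|_2^2
\end{equation}
for every $x_0\in\R^n$ and every $k$. The expectation is over the samples $\tau_0,\tau_1,\dots$.
\end{theorem}

\begin{proof}
Take $\varepsilon=1/(40d^2)$. The families $\{f(x)^2\ge H^2\}$ and $\{I(s,Au)>\ell\}$, with parameters $(x,H)$ and $(u,\ell)$, are admissible. Fix a system for which Lemma~\ref{lem:unif} holds for them. The estimates below are then valid at all $x\ne\xs$ simultaneously.

Let $i$ be the selected index, and put $Q=\E[W_i;\ i\text{ is not good}]$. Since $W_i\ge1$, Lemma~\ref{lem:step} gives
\begin{equation}\label{Q}
\E\rho_+^2\le\Big(1-\frac L{40d^3n}+\frac{CLQ}n\Big)\rho^2 .
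\end{equation}
We show that $Q$ is small.

For large $n$ we have $\delta_m\le1/\beta$. By Lemmas~\ref{lem:unif}(c) and~\ref{lem:prob}, at least a fraction $\beta^{\varepsilon-1}$ of the equations are large. The MR rule selects a large equation whenever the sample contains one. This fails with probability at most $(1-\beta^{\varepsilon-1})^\beta\le\exp(-\beta^\varepsilon)$. A tame equation has $W\le CL^{2d}$, and each equation is sampled with probability $\beta/m$. Writing $I_j=I(s_j,z_j)$, we obtain
\[
Q\le CL^{2d}\exp(-\beta^\varepsilon)+\frac\beta m\sum_{j:\,I_j>L_+}W_j .
\]

First consider the indices with $L_+<I_j\le2\log m$. Group them by the intervals $(L_++l,L_++l+1]$, $l=0,1,\dots$. By Lemma~\ref{lem:unif}(c) and \eqref{tail}, they contribute at most
\[
C\beta\sum_{0\le l\le2\log m}(L+l)^{2d}\Big(\exp\big(-(1-2\varepsilon)(L_++l)\big)+\delta_m\Big)
\le CL^{2d}\beta^{-\varepsilon/2}+C\beta\delta_m(\log m)^{2d+1}.
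\]
The same two facts show that at most $Cn\log m$ indices have $I_j>2\log m$. By Lemma~\ref{lem:unif}(a) and (b), the sum of their $W_j$ is at most $Cn(\log m)^{2d}$. The lower bound on $m$ now yields
\[
Q\le CL^{2d}\beta^{-\varepsilon/2}+C/\log m .
\]
If $\beta_0$ and $n_0$ are large, \eqref{Q} gives $\E\rho_+^2\le(1-L/(50d^3n))\rho^2$ for all $x\ne\xs$. The root is a fixed point of the iteration, so the tower rule gives \eqref{rate}.
\end{proof}

\begin{remark}
With $\beta=\beta_0$, reducing the root mean square error by a factor $\epsilon$ takes $O(n\log(1/\epsilon))$ iterations and $O(n^2\log(1/\epsilon))$ operations. The order $\log\beta/n$ is the same as for Gaussian linear systems. The coefficients of $\phi$ affect $\beta_0$ and $n_0$, but not the factor in \eqref{rate}.
\end{remark}

\begin{remark}
For $\alpha<2$ the offsets may have any fixed scale $\sigma>0$, however small. Indeed, $\phi(Ax+\sigma b)=\tilde\phi(A(x/\sigma)+b)$ with $\tilde\phi(t)=\phi(\sigma t)$, and this substitution only rescales $R$ and $\lambda$.
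\end{remark}

The next theorem shows that these systems can contain traps, and that $\beta_0$ must depend on $R$. Its proof, like that of Lemma~\ref{lem:barrier} below, is an exponential drift argument in the style of \cite{Haj}.

\begin{theorem}\label{thm:trap}
Let $r=1$, $\phi(t)=t^2$, $\lambda>0$ and $\alpha\in[1,2]$, and fix $\beta\ge1$. There are $R,c>0$ such that the following holds if $\|\xs\|_2=R$, $n$ is large and $n(\log m)^7\le m\le\exp(\sqrt n)$. With probability at least $1-1/m$ over the system, every rule for choosing $i_k$ from $\tau_k$ satisfies
\[
\Prob\Big(\min_{k\le K}\|x_k-\xs\|_2\le R\Big)\le3(K+1)\exp\big(-cn/(\log m)^8\big)
\]
for all $K$ and all $x_0$ with $\|x_0+\xs\|_2\le1$.
\end{theorem}

\begin{proof}
We follow $\varrho=\|x+\xs\|_2$. Write $A=a^T$, $q=a^T(x+\xs)$ and $w=t+s=q+2b$, so that $f=w(t-s)$. We work on the event of Lemma~\ref{lem:unif} for the two admissible families that appear below. The step is $-Da/\|a\|_2^2$, where
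\[
D=\omega w,\qquad\omega=\nu\,\frac{t-s}{2t},\qquad\nu=\frac{4t^2\|a\|_2^2}{4t^2\|a\|_2^2+\lambda n},
\]
and $\omega=0$ if $t=0$. It changes $\varrho^2$ by $G/\|a\|_2^2$, where $G=D^2-2Dq$.

If $|s|\le|t|$ or $|s|\ge3|w|$, then $0\le\omega\le5/4$, and
\begin{equation}\label{G}
G=\omega\big(4wb-(2-\omega)w^2\big)\le\omega(16b^2-w^2/2).
\end{equation}
In the remaining case, $|f|\le s^2$, $|D|\le s^2/\sqrt\lambda$ and $|q|\le2|s|+2|b|$. Hence, in all cases,
\[
G\le\overline G:=20b^2+C_\lambda(1+|s|+|b|)^4\,\mathbf 1\{|s|<3|w|\}.
\]

Let $\varrho_1\ge\max\{100,\sqrt\lambda\}$, to be chosen, and suppose $\varrho_1\le\varrho\le2\varrho_1$. On the event $|s|<3|w|$, both $|s|$ and $|a^T\xs|$ are at most $3|q|+7|b|$. Here $q\sim N(0,\varrho^2)$ and $a^T\xs\sim N(0,R^2)$. So the probability of this event tends to zero as $R\to\infty$, uniformly in $x$. By Cauchy--Schwarz, $\E\overline G\le20\E b^2+1$ once $R$ is large in terms of $\varrho_1$.

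The sets $\{\overline G>\ell\}$ form an admissible family, and $\overline G_i\le C(\log m)^4$ for all $i$. Integrating Lemma~\ref{lem:unif}(c) over $\ell$ gives, for large $n$,
\[
\frac1m\sum_i\overline G_i\le C_0:=40\E b^2+3 .
\]

The second family consists of the sets
\[
S_x=\{|b|\le1,\ \varrho_1\le|q|\le2\varrho_1,\ |s|\ge9\varrho_1\}.
\]
For large $R$ we have $\Prob(S_x)\ge8c_0$, where $c_0>0$ depends only on $\alpha$. For large $n$, the whole sample therefore lies in $S_x$ with probability at least $c_0^\beta$. On $S_x$ we have $\varrho_1/2\le|w|\le|s|/3$, $\nu\ge2/3$ and $\omega\ge1/2$. Then \eqref{G} gives $G\le-\varrho_1^2/20$.

Put $X=-\varrho_1^2/(40n)$ if the sample lies in $S_x$, and $X=\frac2n\max_{i\in\tau_k}\overline G_i$ otherwise. For every rule, the increment of $\varrho^2$ is at most $X$, and
\[
n\E X\le-c_0^\beta\varrho_1^2/40+2\beta C_0 .
\]
Choose $\varrho_1$ so that the right side is at most $-1$. Then choose $R\ge2\varrho_1$ as large as required above.

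At every $x$, we have $|X|\le X_{\max}:=C(\log m)^4/n$ with $C\ge1$ depending also on $\beta$. Let $\theta=1/(nX_{\max}^2)$, so that $\theta X_{\max}\le1$. If $\varrho_1\le\varrho\le2\varrho_1$, then
\[
\E\exp(\theta X)\le1-\theta/n+\theta^2X_{\max}^2=1 .
\]
If $\varrho<\varrho_1$, the next value of $\exp(\theta\varrho^2)$ is at most $3\exp(\theta\varrho_1^2)$. Stop the process $\exp(\theta\varrho^2)$ when $\varrho$ first reaches $2\varrho_1$. Its mean after $K$ steps is at most $3(K+1)\exp(\theta\varrho_1^2)$. By Markov's inequality, it has stopped with probability at most $3(K+1)\exp(-3\theta\varrho_1^2)$. Finally, $\|x-\xs\|_2\le R$ implies $\varrho\ge R\ge2\varrho_1$.
\end{proof}

\begin{remark}
Take $\alpha<2$, $m=\lceil n(\log n)^8\rceil$, and the $R$ that Theorem~\ref{thm:trap} gives for $\beta=1$. Started at $-\xs$, damped uniform sampling needs $\exp(cn/(\log n)^8)$ iterations to halve the error. By Theorem~\ref{thm:global}, the MR rule with a constant sample size does so in $O(n)$ iterations, on the same system and with the same damping.
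\end{remark}

\section{The undamped iteration in the presence of critical points}\label{sec:crit}

Theorem~\ref{thm:global} does not cover $\lambda=0$ when $\phi$ has a critical point. From now on $\lambda=0$, $r=1$ and $A=a^T$. The step has length $|f|/(|\phi'(t)|\,\|a\|_2)$. If $t$ is within $n^{-1/2}$ of a critical point, one step can undo the progress of about $n$ ordinary steps. The question is whether the selection rule makes such steps rare enough.

We study this in the \emph{streaming model}, in which every iteration draws $\beta$ new independent equations from \eqref{model}. For the NRK method, one equation is drawn from this law reweighted by $f(x_k)^2/\E f(x_k)^2$.

\begin{remark}
Suppose Algorithm~\ref{alg} runs on a fixed system and $x_0$ is independent of the system. Its first $K$ iterations can be coupled with the streaming model unless an index is sampled twice, which has probability at most $(\beta K)^2/m$. The probability bounds below for Algorithm~\ref{alg} therefore hold for fixed random systems with this additive error.
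\end{remark}

To define the critical exponent, let
\begin{align*}
\Lambda_0(\rho,\ell)&=\max\{(s+\rho z)^d-s^d:\ s,z\ge0,\ I(s,z)\le\ell\},\\
\kappa&=\inf\{I(w,w/\rho):\ w,\rho>0,\ w^d\ge\Lambda_0(\rho,1)\},\qquad\gamma_\star=\frac1{2(\kappa-1)} .
\end{align*}
The pair $(s,z)=(w,-w/\rho)$ has $t=0$. So $\kappa$ measures how unlikely it is that an equation with bounded $t$ has a residual large enough to be selected. Rescaling $s$ and $z$ gives
\begin{equation}\label{scale}
\Lambda_0(\rho\ell^{1/\alpha-1/2},\ell\ell')=\ell^{d/\alpha}\Lambda_0(\rho,\ell').
\end{equation}
Consequently, for all $w,\rho,\ell>0$,
\begin{equation}\label{kappa}
w^d\ge\Lambda_0(\rho,\ell)\quad\Longrightarrow\quad I(w,w/\rho)\ge\kappa\ell .
\end{equation}

\begin{lemma}\label{lem:kappa}
We have $\kappa\ge(2^d-1)^{\alpha/d}>1$. If $\alpha=2$, then $\kappa=(2^d-1)^{2/d}$.
\end{lemma}

\begin{proof}
Let $w^d\ge\Lambda_0(\rho,1)$ and $\ell=\max\{1,I(w,w/\rho)\}$. The point $\ell^{-1/\alpha}(w,w/\rho)$ has $I\le1$. Hence
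\[
(2^d-1)\ell^{-d/\alpha}w^d\le\Lambda_0(\rho,1)\le w^d,
\]
which proves the lower bound.

For $\alpha=2$, take $\rho^2=1-2^{1-d}$. The maximum defining $\Lambda_0(\rho,1)$ is attained on the arc $s^2+z^2=2$. It is not attained at $z=0$, where the objective vanishes, or at $s=0$, where its derivative along the arc is positive. With $y=\rho z/s$, the Lagrange condition is
\[
y\big(1-(1+y)^{1-d}\big)=\rho^2.
\]
The left side is strictly increasing, so $y=1$. Thus the maximizer has the form $(s_1,s_1/\rho)$, and $\Lambda_0(\rho,1)=(2^d-1)s_1^d$. The choice $w=(2^d-1)^{1/d}s_1$ attains the lower bound.
\end{proof}

\section{Convergence analysis of the undamped iteration}\label{sec:conv2}

Both lower bounds of this section rest on the following lemma. For the NRK method, read $\beta=1$.

\begin{lemma}\label{lem:barrier}
There is $C_1\ge2$ such that, for large $n$, the following holds for the MR-SNK, MD-SNK and NRK methods in the streaming model. Let $\theta\ge1$ and $0<\varrho_1<\varrho_2$. Suppose that
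\[
\Prob\big(\rho_+^2\ge(1+1/\theta)\rho^2\big)\ge32\,\theta\log(C_1\beta)/n\quad\text{whenever }\varrho_1\le\rho\le\varrho_2 .
\]
If $\rho_0\ge\varrho_2$, then $\Prob(\min_{k\le K}\rho_k\le\varrho_1)\le(K+1)(\varrho_1/\varrho_2)^{2\theta}$.
\end{lemma}

\begin{proof}
Let $X=(a^Tu)^2/\|a\|_2^2$. The step is parallel to $a$, so $\rho_+^2\ge(1-X)\rho^2$. For a Gaussian $a$, the variable $X$ has the beta distribution with parameters $1/2$ and $(n-1)/2$. Hence $\E(1-X)^{-n/4}\to\sqrt2$.

It follows that the selected equation satisfies $\E(1-X)^{-n/8}\le C_1\beta$. For the SNK methods, bound the selected term by the sum over the sample. For NRK, use Cauchy--Schwarz and $\E f^4\le C(\E f^2)^2$. This last bound is equivalence of norms on the polynomials of degree at most $d$ in the variables $b,z,z'$ of Lemma~\ref{lem:prob}.

Put $y=8\theta\log(C_1\beta)/n$. The hypothesis forces $y\le1/4$ and $\theta\le n/8$. By Jensen's inequality, $\E(1-X)^{-\theta}\le\exp(y)\le1+2y$. On the event in the hypothesis, which has probability at least $4y$,
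\[
(\rho/\rho_+)^{2\theta}\le\tfrac12\le(1-X)^{-\theta}-\tfrac12 .
\]
So $\E(\rho/\rho_+)^{2\theta}$ is at most $1$ for $\rho\in[\varrho_1,\varrho_2]$ and at most $2$ for every $\rho$. Stop the process $(\varrho_1/\rho_k)^{2\theta}$ when $\rho_k\le\varrho_1$. Its initial value is at most $(\varrho_1/\varrho_2)^{2\theta}$, and its mean grows by at most this amount per step. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\phi:\R\to\R$ be a polynomial of degree $d\ge2$ that has a real critical point, and suppose $\phi''\ne0$ at all its real critical points. Run MR-SNK in the streaming model with $\lambda=0$ and $\beta=\lceil n^\gamma\rceil$, where $\gamma>0$ is fixed. Assume $\|\xs\|_2\le R$, where $R$ is arbitrary if $1\le\alpha<2$ and is sufficiently small in terms of $d$ and $\gamma$ if $\alpha=2$.
\begin{itemize}
\item[(i)] If $\gamma>\gamma_\star$, then for large $n$, every $x_0$ and every $k$,
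\[
\E\|x_k-\xs\|_2^{1/2}\le\Big(1-\frac{\log\beta}{200d^3n}\Big)^k\|x_0-\xs\|_2^{1/2}.
\]
In particular, $x_k\to\xs$ almost surely.
\item[(ii)] If $\gamma<\gamma_\star$, there are constants $\hat\rho,c>0$ such that, with $\varrho=\hat\rho(\log\beta)^{1/\alpha-1/2}$,
\[
\Prob\Big(\min_{k\le K}\|x_k-\xs\|_2\le\varrho\Big)\le(K+1)\exp(-n^c)
\]
for large $n$, every $K$ and every $x_0$ with $\|x_0-\xs\|_2\ge2\varrho$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $\varepsilon$ as in \eqref{eps}, so small that
\begin{equation}\label{choice}
\gamma\big((1-12\varepsilon)\kappa-1\big)>1/2 .
\end{equation}
All estimates below are uniform in $x\ne\xs$. Put $\Delta=\rho_+^2/\rho^2-1$ and $\psi(y)=\min\{y,y^{1/4}\}$. Then
\[
(\rho_+/\rho)^{1/2}-1\le\Delta/4\qquad\text{and}\qquad(\rho_+/\rho)^{1/2}-1\le\psi(\max\{\Delta,0\}).
\]
By Lemma~\ref{lem:prob}, with probability $1-o(1)$ the selected equation is good and has $n/2\le\|a\|_2^2\le2n$. By Lemma~\ref{lem:step}, the good equations thus contribute at most $-(1-o(1))L/(160d^3n)$ to $\E(\rho_+/\rho)^{1/2}-1$. It remains to show that the other equations contribute at most $o(1/n)$.

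Let $\vartheta(t)$ be the minimum of $1$ and the distance from $t$ to the real critical points. By nondegeneracy, $|\phi'(t)|\ge c\vartheta(t)(1+|t|)^{d-1}$. The mean value theorem gives $|f|\le C|v|(1+|s|)^{d-1}(1+|t|)^{d-1}$. Hence \eqref{one} implies
\[
\Delta\le\frac{CW}{\vartheta(t)^2\|a\|_2^2}.
\]
Project $a$ onto an $(n-2)$-dimensional subspace orthogonal to $x$ and $\xs$. The squared norm $\chi$ of this projection is independent of $(s,z)$ and of the MR selection, and $\E\chi^{-1}=1/(n-4)$. The function $\psi$ is concave and increasing, and $\psi(\mu y)\le\mu\psi(y)$ for $\mu\ge1$. The contribution to be bounded is therefore at most
\begin{equation}\label{bad}
C\iint_{\text{not good}}W\,\psi\Big(\frac1{n\vartheta(s+\rho z)^2}\Big)\,\tilde p(s,z)\,ds\,dz ,
\end{equation}
where $\tilde p\le\beta p$ is the density of $(s,z)$ for the selected equation. For fixed $z$, splitting the integral at $\vartheta=n^{-1/2}$ gives
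\begin{equation}\label{strip}
\int_{\vartheta<1}\psi\Big(\frac1{n\vartheta(s+\rho z)^2}\Big)\,ds\le Cn^{-1/2}.
\end{equation}
We cover the domain of \eqref{bad} by three regions.

\emph{The equation is not large.} It is selected only if no other sampled equation is large. By Lemma~\ref{lem:prob}, $\tilde p\le\beta\exp(-\beta^\varepsilon)p$ here. By \eqref{Wp} and \eqref{strip}, this region contributes at most $C\beta\exp(-\beta^\varepsilon)=o(1/n)$.

\emph{The equation is not tame and $\vartheta(t)=1$.} By \eqref{tail}, this region contributes at most $C\beta^{-\varepsilon/2}/n$.

\emph{The equation is large and $\vartheta(t)<1$.} We claim that, for large $n$,
\begin{equation}\label{claim}
I(s,z)\ge(1-10\varepsilon)\kappa L .
\end{equation}
Here $t$ is bounded and $s=t-v$. So there is a constant $V$ such that $|v|\ge V$ implies $|f|\le(1+\varepsilon)|v|^d$ and $|s|\ge(1-\varepsilon)|v|$. In that case put $w=|v|/(1-\varepsilon)$. Since $d\ge2$,
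\[
w^d\ge|f|/(1-\varepsilon)\ge\Lambda(L_-)\ge\Lambda_0(\rho,L_-).
\]
By \eqref{kappa}, $I(s,z)\ge(1-\varepsilon)^4I(w,w/\rho)\ge(1-\varepsilon)^4\kappa L_-$, which gives \eqref{claim}. If instead $|v|<V$, then $|f|\le C\rho|z|$. The point with both coordinates equal to $\sqrt L/2$ shows that $\Lambda(L_-)\ge\rho L/4$. Hence $|z|\ge cL$, and \eqref{claim} holds again.

By \eqref{Wp} and \eqref{claim}, in this region
\[
W\tilde p\le C\beta^{1-(1-12\varepsilon)\kappa}\exp(-\varepsilon z^2/4).
\]
By \eqref{strip}, the region contributes at most $Cn^{-1/2}\beta^{1-(1-12\varepsilon)\kappa}$, which is $o(1/n)$ by \eqref{choice}. This proves the one-step estimate, and the tower rule gives (i). Almost sure convergence follows because $\sum_k\E\rho_k^{1/2}<\infty$.

(ii) Now $\kappa<1+1/(2\gamma)$. So there are $\hat w,\hat\rho>0$ with $\hat w^d>\Lambda_0(\hat\rho,1)$ and $I(\hat w,\hat w/\hat\rho)<1+1/(2\gamma)$. By continuity, we can choose $\varepsilon$ as in \eqref{eps} such that, for all $\rho'\in[\hat\rho,(1+\varepsilon)\hat\rho]$,
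\begin{equation}\label{margin}
\hat w^d\ge(1+\varepsilon)\Lambda_0(\rho',1+3\varepsilon),\qquad
\gamma\big((1+\varepsilon)^2I(\hat w,\hat w/\rho')-1\big)\le\tfrac12-2\varepsilon .
\end{equation}
Let $\rho=\rho'L^{1/\alpha-1/2}$ and $w=\hat wL^{1/\alpha}$, and let $t_c$ be a critical point of $\phi$. Consider the equations in the set
\[
S=\{w\le s\le w+1,\ |t-t_c|\le n^{-1/2},\ \|a\|_2^2\le2n\}.
\]
On $S$ we have $|f|=(1+o(1))w^d$. By \eqref{scale}, a tame equation has residual at most
\[
\Lambda(L_+)=(1+o(1))L^{d/\alpha}\Lambda_0(\rho',1+3\varepsilon),
\]
which is smaller by \eqref{margin}. A step with an equation in $S$ has length at least $cw^d\ge cL$, whereas $\rho\le C\sqrt L$. For large $n$, such a step gives $\rho_+\ge2\rho$.

The conditions on $s$ and $t$ define a set of area $2n^{-1/2}/\rho$ in the $(s,z)$ plane. On it, $I=(1+o(1))L\,I(\hat w,\hat w/\rho')$. The condition on $\|a\|_2$ fails with probability at most $\exp(-cn)$. By \eqref{dens} and \eqref{margin},
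\[
\beta\,\Prob(S)\ge cn^{2\varepsilon-1}/\sqrt L .
\]
Consider the $\beta$ disjoint events that a given sampled equation lies in $S$ and all the others are tame. By \eqref{tail}, each has probability at least $\Prob(S)/2$. On each of them the equation in $S$ is selected. Thus
\[
\Prob(\rho_+\ge2\rho)\ge cn^{2\varepsilon-1}/\sqrt L\qquad\text{for }\varrho\le\rho\le(1+\varepsilon)\varrho .
\]
Lemma~\ref{lem:barrier} with $\theta=n^\varepsilon$ gives the bound $(K+1)(1+\varepsilon)^{-2n^\varepsilon}$, which proves (ii).
\end{proof}

\begin{remark}
By Lemma~\ref{lem:kappa}, Gaussian offsets give $\gamma_\star=1/4$ for $d=2$, and $\gamma_\star\to1/6$ as $d\to\infty$. The exponent does not depend on the number or the location of the critical points.
\end{remark}

The other rules fail even at a small constant distance from the root.

\begin{theorem}\label{thm:others}
Let $\phi:\R\to\R$ be a polynomial of degree $d\ge2$ with a real critical point. Fix $\alpha\in[1,2]$, $R$ and $\varrho>0$, and let $\|\xs\|_2\le R$. In the streaming model with $\lambda=0$, consider one of the following methods:
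\begin{itemize}
\item[(a)] MD-SNK with any $1\le\beta\le\exp(n^{1/3})$, which includes NURK;
\item[(b)] NRK, with $\beta=1$ in the bound below;
\item[(c)] MR-SNK with a fixed $\beta$.
\end{itemize}
For large $n$, every $K$ and every $x_0$ with $\|x_0-\xs\|_2\ge2\varrho$,
\[
\Prob\Big(\min_{k\le K}\|x_k-\xs\|_2\le\varrho\Big)\le(K+1)\exp\big(-c\sqrt n/\log(2\beta)\big).
\]
The constant $c>0$ depends on $\phi,\alpha,R,\varrho$, and in case (c) also on $\beta$.
\end{theorem}

\begin{proof}
Let $\varrho\le\rho\le2\varrho$. By \eqref{pform}, which holds for every $R$, the density $p$ is bounded below on compact sets, uniformly in $x$ and $n$. Take a critical point $t_c$ and a compact interval $J$ of positive length on which $|\phi-\phi(t_c)|\ge2c_1>0$. Put
\[
S=\{s\in J,\ |t-t_c|\le c_2n^{-1/2},\ \|a\|_2^2\le2n\}.
\]
If $c_2$ is a small constant, every equation in $S$ has $|f|\ge c_1$ and step length at least $6\varrho$. Any step of this length gives $\rho_+\ge2\rho$. Moreover, $\Prob(S)\ge cn^{-1/2}$.

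In case (a), if the first sampled equation lies in $S$, the MD rule takes a step at least as long. In case (b), the weight $f^2/\E f^2$ is bounded below on $S$. In case (c), an equation with $|s|\le1$ and sufficiently small $|z|$ has $|f|<c_1$. So a first equation in $S$ is selected with conditional probability at least $c^{\beta-1}$.

In each case $\Prob(\rho_+\ge2\rho)\ge cn^{-1/2}$. Apply Lemma~\ref{lem:barrier} with $\varrho_1=\varrho$, $\varrho_2=2\varrho$ and $\theta=c\sqrt n/(32\log(C_1\beta))$, which exceeds $1$ for large $n$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:threshold}(i), MR-SNK halves an error of constant size in $O(n/\log n)$ iterations. With the same sample size, MD-SNK needs $\exp(c\sqrt n/\log n)$ iterations. The preference for the MD rule suggested by the bounds in \cite{ZLT} therefore does not extend beyond the cone condition. Dividing by the gradient norm favors the equations whose linearization is least reliable.
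\end{remark}

\section{Concluding remarks}\label{sec:end}

For the random systems \eqref{model}, greedy sampling determines whether the nonlinear Kaczmarz method converges quickly from every initial point. The maximum residual rule selects equations on which the cone inequality holds, for any polynomial $\phi$. With damping, or when $\nabla\phi$ is bounded away from zero, a constant sample size suffices. With full steps and nondegenerate critical points in one variable, the sample size needed in the streaming model is $n^{\gamma_\star+o(1)}$.

These results are asymptotic, and the constant $\beta_0$ produced by the proof is very large. The offsets are used in an essential way. Without them an even $\phi$ also has the root $-\xs$, so \eqref{rate} cannot hold. Three problems remain open: a practical bound for $\beta_0$, the threshold of Theorem~\ref{thm:threshold} for fixed systems whose equations are reused many times, and global convergence of the block methods of \cite{ZLT}.

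\begin{thebibliography}{99}
\bibitem{WLBG} Q. Wang, W. Li, W. Bao, X. Gao, Nonlinear Kaczmarz algorithms and their convergence, J. Comput. Appl. Math. 399 (2022) 113720.
\bibitem{YLG} R. Yuan, A. Lazaric, R. M. Gower, Sketched Newton--Raphson, SIAM J. Optim. 32 (2022) 1555--1583.
\bibitem{SV} T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262--278.
\bibitem{DHN} J. A. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz--Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. 39 (2017) S66--S87.
\bibitem{HM} J. Haddock, A. Ma, Greed works: an improved analysis of sampling Kaczmarz--Motzkin, SIAM J. Math. Data Sci. 3 (2021) 342--368.
\bibitem{ZLT} Y. Zhang, H. Li, L. Tang, Greedy randomized sampling nonlinear Kaczmarz methods, arXiv:2209.06082.
\bibitem{ZBLW} F. Zhang, W. Bao, W. Li, Q. Wang, On sampling Kaczmarz--Motzkin methods for solving large-scale nonlinear systems, arXiv:2209.04195.
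\bibitem{GLW} R. Gower, D. A. Lorenz, M. Winkler, A Bregman--Kaczmarz method for nonlinear systems of equations, arXiv:2303.08549.
\bibitem{DWZ} R. Ding, D. Wang, J. Zou, Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations, arXiv:2603.26381.
\bibitem{BLXL} W. Bao, J. Li, L. Xing, W. Li, A greedy double-block nonlinear Bregman--Kaczmarz method for nonlinear equations, arXiv:2610.15676.
\bibitem{JG} H. Jeong, C. S. G\"unt\"urk, Convergence of the randomized Kaczmarz method for phase retrieval, arXiv:1706.10291.
\bibitem{TV1} Y. S. Tan, R. Vershynin, Phase retrieval via randomized Kaczmarz: theoretical guarantees, arXiv:1706.09993.
\bibitem{TV2} Y. S. Tan, R. Vershynin, Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval, J. Mach. Learn. Res. 24 (2023).
\bibitem{KL} K. Kawaguchi, H. Lu, Ordered SGD: a new stochastic optimization framework for empirical risk minimization, arXiv:1907.04371.
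\bibitem{CM} S. Chen, R. Meka, Learning polynomials in few relevant dimensions, in: Conference on Learning Theory, 2020.
\bibitem{CCMW} J.-F. Cai, J. Chen, A. Ma, T. Wu, On the subsample size of quantile-based randomized Kaczmarz, arXiv:2507.15185.
\bibitem{HNS} M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995) 21--37.
\bibitem{Ban} S. Banach, \"Uber homogene Polynome in $(L^2)$, Studia Math. 7 (1938) 36--44.
\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317--366.
\bibitem{GJ} P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995) 131--148.
\bibitem{BBL} S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323--375.
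\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{Haj} B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Adv. Appl. Probab. 14 (1982) 502--525.
\end{thebibliography}

\end{document}
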